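\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf{p}}
\newcommand{\tq}{\mathsf{q}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Bounded-Degree Markov Random Fields:\\ Concavity, Rapid Mixing, and a Complexity Trichotomy}
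\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a finite set of strictly positive interactions, of any order and over any finite alphabet, and a degree bound $\Delta\ge3$. We classify the complexity of approximating the free energy of the Markov random fields built from these interactions with arbitrary external fields. There are three cases. In the first, the Glauber dynamics has polynomial relaxation time on every instance, and the partition function has an FPRAS. In the second, the interactions are log-supermodular and the problem is \#BIS-hard. In the third, it is NP-hard under randomized reductions to approximate the free energy even within $\eps n$.

The first case is characterized by the concavity of a variational problem of mean-field type, or equivalently by the absence of any finite instance whose leaves have a correlation eigenvalue above $2$. We also show, unconditionally, that the worst-case relaxation time is either polynomial or exponential, and that it remains polynomial on the boundary of the tractable region. To our knowledge, no classification at a fixed degree was previously known for general interactions.
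\end{abstract}

\section{Introduction}

Let $q\ge2$, and let $\Gamma$ be a finite set of \emph{interactions}, that is, functions $\psi:[q]^{r_\psi}\to(0,\infty)$ with $r_\psi\ge1$. A \emph{$(\Gamma,\Delta)$-model} has a set $V$ of $n$ vertices and a set $A$ of \emph{factors}. Each factor $a$ applies some $\psi_a\in\Gamma$ to a tuple $\partial a$ of distinct vertices. The \emph{degree} of a vertex, which is the number of factors containing it, is at most $\Delta$. Each vertex also has an arbitrary \emph{external field} $\lambda_v:[q]\to[0,\infty)$, not identically zero. The Boltzmann distribution is
\[
P[X=x]=\frac1Z\prod_{v\in V}\lambda_v(x_v)\prod_{a\in A}\psi_a(x_{\partial a}),
\]
and $\F=\log Z$ is the \emph{free energy}. This setting includes the Ising and Potts models, spin glasses on hypergraphs, and all constraint satisfaction problems at positive temperature. The temperature is part of $\Gamma$, so it is fixed along with the degree.

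In their study of the mean-field approximation, Jain, Koehler and Mossel \cite{JKM} found three kinds of computational behavior. Under Dobrushin's condition, the variational problem for the Ising model is concave, and hence easy. For ferromagnets in a uniform field it need not be concave, but it can be solved by sampling from a blow-up of the model. For general Markov random fields, even a rough estimate of the free energy is NP-hard. Most interactions are neither weak enough for the first result nor ferromagnetic, and the hardness proof uses dense instances at very low temperature. This leaves the question of what happens in between.

We show that at bounded degree there is no fourth kind of behavior. With the right notion of concavity, every $(\Gamma,\Delta)$ is concave and easy, or log-supermodular, or NP-hard. The blow-up and the mean-field approximation both reappear, this time as tools for proving hardness.

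\subsection{Correlations between leaves: structural results}

A vertex is \emph{binary of type $(c_+,c_-)$} if the support of its field consists of the two colors $c_+,c_-$. Its \emph{spin} is $\sigma_v=\pm1$ according as $X_v=c_\pm$. A \emph{port} is a binary vertex of degree at most one.

\begin{defn}
The \emph{boundary susceptibility} $\chi=\chi(\Gamma,\Delta)\in[1,\infty]$ is the least number such that
\[
\Var\Big(\sum_{v\in T}t_v\sigma_v\Big)\le\chi\sum_{v\in T}t_v^2\Var(\sigma_v)
\]
for every $(\Gamma,\Delta)$-model, every set $T$ of ports of a common type, and every $t\in\R^T$.
\end{defn}

The \emph{Glauber dynamics} repeatedly resamples a uniformly random vertex conditionally on the others. We write $\trel$ for the inverse of its spectral gap.

\begin{theorem}\label{thm:structure}
For every $\Gamma$ and every $\Delta\ge3$, exactly one of the following holds, with constants $C,c>0$ depending only on $(\Gamma,\Delta)$.
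\begin{enumerate}
\item $\chi\le2$, and every $(\Gamma,\Delta)$-model on $n$ vertices has $\trel\le Cn^C$.
\item $\chi=\infty$, and for all large $n$ some $(\Gamma,\Delta)$-model on $n$ vertices has $\trel\ge e^{cn}$.
\end{enumerate}
\end{theorem}

The number $2$ has a variational meaning. Let $w$ be the joint law of the spins of a set $T$ of ports of a common type. With $H$ the binary entropy, define for $m\in[-1,1]^T$
\begin{equation}\label{eq:Phi}
\Phi_w(m)=-\min_{\nu:\ \E_\nu\sigma=m}\KL(\nu\|w)-\frac12\sum_{v\in T}H\Big(\frac{1+m_v}2\Big).
\end{equation}
This functional governs the free energy of a random blow-up of the model (Section~\ref{sec:blowup}). For $m$ in the open cube, let $\Sigma$ be the covariance matrix of the exponential tilt of $w$ with mean $m$, and let $D$ be the diagonal of $\Sigma$. Legendre duality gives
\begin{equation}\label{eq:hess}
\nabla^2\Phi_w(m)=-\Sigma^{-1}+\tfrac12D^{-1}.
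\end{equation}
Tilting only changes the fields. Hence $\chi\le2$ if and only if every $\Phi_w$ is concave.

With the arities fixed, $\chi$ is a supremum of continuous functions of the entries of $\Gamma$. So $\chi\le2$ is a closed condition, and critical models always mix rapidly.

\begin{corollary}\label{cor:critical}
Let $\Delta\ge3$, and let $\Gamma_j\to\Gamma$ entrywise, with all entries positive. If for each $j$ the $(\Gamma_j,\Delta)$-models have relaxation time $e^{o(n)}$, then the $(\Gamma,\Delta)$-models have polynomial relaxation time.
\end{corollary}

\subsection{Examples}

\begin{example}[Pairwise interactions]\label{ex:pair}
Suppose $\Gamma$ consists of $q\times q$ matrices, and put
\[
\omega=\max_{\psi\in\Gamma}\ \max_{x,x',y,y'}\tanh\Big(\frac14\log\frac{\psi(x,y)\psi(x',y')}{\psi(x,y')\psi(x',y)}\Big).
\]
Then $\chi\le2$ if and only if $(\Delta-1)\omega\le1$. We check this by standard methods in Appendix~\ref{app:pair}. For the Potts interaction $e^{\beta\mathbf 1[x=y]}$, the condition is $(\Delta-1)\tanh(|\beta|/2)\le1$.
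\end{example}

\begin{example}[Higher-order interactions]\label{ex:higher}
Let $\Gamma_\beta=\{e^{\beta f}:f\in\mathcal L\}$, where $\mathcal L$ is a finite set of real functions, such as the $r$-spin interaction $x_1\cdots x_r$ or the clauses of $r$-SAT. For small $\beta$, Dobrushin's condition holds, so we are in the first case of Theorem~\ref{thm:structure}. Let $\beta_c$ be the infimum of those $\beta>0$ for which $\chi>2$, and suppose it is finite. Then the relaxation time is polynomial for all $\beta\in[0,\beta_c]$, \emph{including $\beta_c$}, on every hypergraph of maximum degree $\Delta$. It is exponential for values of $\beta$ arbitrarily close to $\beta_c$.
\end{example}

\subsection{Algorithmic results}

Call $\Gamma$ \emph{log-supermodular} if $[q]$ has a total order under which
\[
\psi(x\vee y)\psi(x\wedge y)\ge\psi(x)\psi(y)\qquad\text{for all }\psi\in\Gamma\text{ and all }x,y.
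\]
For the Ising model this is the ferromagnetic condition. We write \#BIS for the problem of counting independent sets in bipartite graphs. Hardness for it refers to approximation-preserving reductions \cite{DGGJ}.

\begin{theorem}\label{thm:main}
Let $\Gamma$ have rational entries and let $\Delta\ge3$. Consider the problem of approximating $\F$ for a given $(\Gamma,\Delta)$-model with rational fields.
\begin{enumerate}
\item If $\chi\le2$, a randomized algorithm finds $\F$ within additive error $\eps$, with probability at least $3/4$, in time polynomial in the input size and $1/\eps$. That is, $Z$ has an FPRAS.
\item If $\chi>2$ and $\Gamma$ is log-supermodular, then approximating $Z$ is \#BIS-hard.
\item If $\chi>2$ and $\Gamma$ is not log-supermodular, then for some $\eps>0$ no randomized polynomial-time algorithm finds $\F$ within additive error $\eps n$, unless $\mathrm{NP}=\mathrm{RP}$.
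\end{enumerate}
\end{theorem}

Suppose $\Gamma$ is not log-supermodular and $\mathrm{NP}\ne\mathrm{RP}$. The theorem then says that if \emph{any} polynomial-time method approximates $\F/n$ to every fixed accuracy, then the Glauber dynamics already gives an FPRAS. This covers the Potts model with $q\ge3$, and the $r$-spin and $r$-SAT models with $r\ge3$, at every $\beta\ne0$.

The second case appears to be of intermediate difficulty. Liu and Yin \cite{LY} recently approximated the partition functions of positive binary log-supermodular models in time $\exp(\widetilde O(n^{1/3}))$.

\begin{remark}
Our results need strictly positive interactions, and the hardness results use the freedom to choose fields. They do not classify models with one prescribed field. The inequality $\chi>2$ always has a finite witness, but beyond the pairwise case we do not know whether $\chi\le2$ is decidable.
\end{remark}

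\subsection{Comparison with previous work}

For antiferromagnetic two-spin systems on graphs, the computational threshold is the uniqueness threshold on the tree \cite{Weitz,LLY,Sly,SlySun}. On bipartite graphs, non-uniqueness gives \#BIS-hardness instead, except for the Ising model in zero field \cite{Cai}. Galanis, \v Stefankovi\v c and Vigoda \cite{GSV} proved hardness for multi-spin systems whose dominant phases on random bipartite graphs satisfy symmetry and nondegeneracy conditions. These works rest on a detailed analysis of a tree recursion. For higher-order interactions, uniqueness on the tree can fail to locate the threshold \cite{BGGGS}. The proofs of Theorems~\ref{thm:structure} and~\ref{thm:main} use no recursion and never identify the phases.

Without a degree bound, approximate counting with arbitrary fields was classified by Bulatov et al.\ \cite{BDGJM} and Chen et al.\ \cite{CDGJLMR}. These are the closest predecessors of Theorem~\ref{thm:main}. In their setting a factor can be repeated at will, so there is no high-temperature regime. At bounded degree, there is a classification of unweighted Boolean relations for $\Delta\ge6$ \cite{DGJR}, and there are hardness results for sufficiently large $\Delta$ \cite{GG}. Neither determines the transition between weak and strong interactions.

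The quantity $\chi$ is a form of spectral independence \cite{ALO}, restricted to leaves. Unrestricted spectral independence implies optimal mixing under mild assumptions \cite{CLV}, and it is necessary for optimal relaxation time \cite{AJKPV}. It does not characterize tractability, because it fails for critical Ising models, which still mix in polynomial time \cite{CCYZ}. Chen, Chen, Yin and Zhang \cite{CCYZ} treat the critical hard-core and Ising models using sharp estimates on the approach to criticality. Corollary~\ref{cor:critical} applies to every positive interaction and needs no such estimate.

\subsection{Outline of the techniques}

For rapid mixing, we must pass from a bound at the leaves to models that have no leaves. As in the Edwards--Sokal coupling \cite{ES}, we give each factor an auxiliary variable. Revealing this variable replaces the factor by fields, which makes room to attach leaves. A stochastic localization argument \cite{Eldan,CE} then shows that \emph{every marginal} of the auxiliary variables has a discrete Hessian of bounded operator norm. The central step, Proposition~\ref{prop:poincare}, shows that this property gives a polynomial Poincar\'e inequality however large the bound is. Its proof compares successive levels, as in local-to-global arguments \cite{AL}, and absorbs the errors by completing a square, as in Bochner's method \cite{BCDP}.

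For hardness, we start from one finite model whose $\Phi_w$ is not concave, and glue many copies together at random. The average spin of this blow-up has variance bounded away from zero. Here we use multiplicativity of a tensor norm to control a second moment, an idea taken from \cite{GSV}. A mean-field self-interaction then turns the average spin into an almost two-valued variable. Finally, we simulate mean-field interactions by sparse random matchings of very weak links, and so build Ising models. The available signs of the links are found from a graph on pairs of colors, as in \cite{KZ}.

\section{Preliminaries}

From now on $\Gamma$ and $\Delta\ge3$ are fixed, and ``model'' means $(\Gamma,\Delta)$-model. We write $r$ for the largest arity. Constants may depend on $(\Gamma,\Delta)$ but never on the fields of an input model. To \emph{pin} a vertex is to give it a field supported on one color. To \emph{glue} two binary vertices of the same type is to identify them and multiply their fields. We use the formula
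\[
\trel=n\sup_f\frac{\Var f}{\cD(f)},\qquad \cD(f)=\sum_v\E\Var(f\mid X_{V\setminus v}).
\]

We need the following standard consequence of Azuma's inequality.

\begin{lemma}[\cite{Maurey}]\label{lem:maurey}
Let $f$ be a function of independent uniform permutations of sets of total size $M$. If a transposition changes $f$ by at most $b$, then $\E e^{t(f-\E f)}\le e^{t^2Mb^2/2}$ for all $t\in\R$.
\end{lemma}

\begin{defn}
Choose $\psi\in\Gamma$, two of its argument positions, two distinct colors $y_+,y_-$, and an assignment $z$ to the remaining positions. Writing the chosen positions first, define the \emph{probe}
\[
\theta(x)=\frac{\psi(x,y_+,z)-\psi(x,y_-,z)}{\psi(x,y_+,z)+\psi(x,y_-,z)},\qquad x\in[q].
\]
Its \emph{type} is $(y_+,y_-)$. Let $\theta_1,\dots,\theta_k$ list all probes, and put $\Theta=(\theta_1,\dots,\theta_k)$. Two colors are \emph{twins} if they have the same value of $\Theta$.
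\end{defn}

If $c,c'$ are twins, then in any position the ratio $\psi(c,\cdot)/\psi(c',\cdot)$ is unaffected by changing one other argument. So this ratio is constant. Writing $\bar c$ for a fixed representative of the twin class of $c$, we get
\begin{equation}\label{eq:twins}
\psi(x)=\psi(\bar x)\prod_iu_{\psi,i}(x_i)
\end{equation}
for positive functions $u_{\psi,i}$. In particular, a binary vertex whose colors are twins is independent of all other vertices.

\section{The high-temperature regime}\label{sec:easy}

In this section we show that $\chi<\infty$ implies polynomial relaxation time.

\subsection{Vertices of less than full degree}

\begin{lemma}\label{lem:probe}
Let $U$ be a set of vertices of degree at most $\Delta-1$ in a model. For every probe $\theta$ and nonzero $t\in\R^U$, we have $\Var(\sum_{v\in U}t_v\theta(X_v))\le\chi\|t\|_2^2$.
\end{lemma}
\begin{proof}
Attach to each $v\in U$ a copy of the interaction $\psi$ defining $\theta$. Put $v$ in the first position, a new port with field $\mathbf 1_{\{y_+,y_-\}}$ in the second, and new vertices pinned to $z$ in the others. Divide $\lambda_v(x)$ by $\psi(x,y_+,z)+\psi(x,y_-,z)$. The result is a model in which $X$ has its original law. The spin $\sigma'_v$ of the new port satisfies $\E[\sigma'_v\mid X]=\theta(X_v)$. Hence $\Var(\sum t_v\theta(X_v))\le\Var(\sum t_v\sigma'_v)\le\chi\|t\|_2^2$.
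\end{proof}

Since this bound holds for all fields, it extends to functions of several vertices.

\begin{lemma}\label{lem:local}
Suppose $\chi<\infty$, and let $U$ be as above. Let $(B_a)$ be a family of subsets of $U$ of size at most $r$, with each vertex in at most $\Delta$ of them. If $f_a$ is a function of $(\Theta(X_v))_{v\in B_a}$, then
\[
\Var\Big(\sum_af_a\Big)\le C\sum_a\|f_a\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Put $f=\sum_af_a$ and $\Xi=(\Theta(X_v))_{v\in U}$. Let $O_t=t\Xi+W_t$, where $W$ is an independent standard Brownian motion. Given $(O_s)_{s\le t}$, the law of $X$ is a model with the same factors and new fields. We indicate this law by a subscript $t$. Lemma~\ref{lem:probe} and Cauchy--Schwarz over the $k$ probes give $\|\Cov_t(\Xi)\|_{\mathrm{op}}\le k\chi$.

By It\^o's formula, the martingale $\E_tf$ has quadratic variation $\|\Cov_t(f,\Xi)\|_2^2\,dt$ (see \cite{CE}). Thus
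\[
\frac d{dt}\E\Var_tf=-\E\|\Cov_t(f,\Xi)\|_2^2\ge-k\chi\,\E\Var_tf,
\]
and so $\Var f\le e^{k\chi}\,\E\Var(f\mid O_1)$.

Distinct translates of the Gaussian density are linearly independent. So for each twin class $\bar c$ there is a bounded function $e_{\bar c}$, in the span of these finitely many translates, with
\[
\E[e_{\bar c}(O_{1,v})\mid X]=\mathbf 1[\bar X_v=\bar c].
\]
Expand $f_a$ in products of such indicators, and replace each indicator by the corresponding $e_{\bar c}$. This gives a function $\hat f_a$ of $(O_{1,v})_{v\in B_a}$ with $\E[\hat f_a\mid X]=f_a$ and $\|\hat f_a\|_\infty\le C\|f_a\|_\infty$. Given $X$, the variables $\hat f_a,\hat f_b$ are independent unless $B_a$ meets $B_b$. Therefore
\[
\E\Var(f\mid O_1)\le\E\Big(f-\sum_a\hat f_a\Big)^2=\E\Var\Big(\sum_a\hat f_a\,\Big|\,X\Big)\le r\Delta\sum_a\|\hat f_a\|_\infty^2.\qedhere
\]
\end{proof}

\subsection{A Poincar\'e inequality from the Hessians of all marginals}

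Let $Y=(Y_a)_{a\in A}$ be a random vector with full support in a finite product $\prod_a\Omega_a$. For $S\subseteq A$, let $\nu_S$ be the law of $Y_S$. For a value $y$ of $Y_S$, let $y^{a\to s}$ be $y$ with coordinate $a$ replaced by $s$. Define a symmetric matrix, indexed by the pairs $(a,s)$ with $a\in S$ and $s\in\Omega_a$, by
\[
M_{S,y}\big((a,s),(b,t)\big)=\frac{\nu_S(y^{a\to s,\,b\to t})\,\nu_S(y)}{\nu_S(y^{a\to s})\,\nu_S(y^{b\to t})}-1\qquad(a\ne b).
\]
The entries with $a=b$ are zero.

\begin{proposition}\label{prop:poincare}
Suppose that $\Pr[Y_a=s\mid Y_{A\setminus a}]\ge\kappa>0$ always, and that $\|M_{S,y}\|_{\mathrm{op}}\le\Lambda$ for all $S$ and $y$. Then there is $C=C(\kappa,\Lambda)$ such that every $g$ satisfies
\[
\Var g(Y)\le|A|^C\sum_{a\in A}\E\Var(g\mid Y_{A\setminus a}).
\]
\end{proposition}
\begin{proof}
Put $g_S=\E[g\mid Y_S]$ and $\cE_S=\sum_{a\in S}\E(g_S-g_{S\setminus a})^2$. We will show that, for some $C\ge1$,
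\begin{equation}\label{eq:step}
\sum_{b\in S}\cE_{S\setminus b}\le(|S|-1+C)\,\cE_S .
\end{equation}
To see that this suffices, let $\delta_j$ be the average of $\cE_S/j$ over $|S|=j$. Since $\E(g_S-g_{S\setminus a})^2=\E g_S^2-\E g_{S\setminus a}^2$, the sum $\sum_{j=1}^{|A|}\delta_j$ telescopes to $\Var g$. Averaging \eqref{eq:step} over $|S|=j+1$ gives
\[
\delta_j\le(1+C/j)\,\delta_{j+1}\le(1+1/j)^C\delta_{j+1}.
\]
Hence $\delta_j\le|A|^C\delta_{|A|}$ for all $j$, and $\Var g\le|A|^C\cE_A$.

We now fix $S$ and prove \eqref{eq:step}. Write $D_a=g_S-g_{S\setminus a}$. For distinct $a,b\in S$, put
\[
F=g_{S\setminus b}-g_{S\setminus\{a,b\}},\qquad G=g_{S\setminus a}-g_{S\setminus\{a,b\}},\qquad R=D_a-F=D_b-G.
\]
Since $F$ is orthogonal to $D_b$, we have $\E[FR]=-\E[FG]$. Expanding $D_a=F+R$ gives $\E F^2=\E D_a^2+2\E[FG]-\E R^2$. Summing over ordered pairs,
\begin{equation}\label{eq:bochner}
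\sum_{b\in S}\cE_{S\setminus b}-(|S|-1)\cE_S=\sum_{a\ne b}\big(2\E[FG]-\E R^2\big).
\end{equation}
We will compare the right side with the quadratic form of $M_{S,y}$ at the vector
\[
\zeta_y(a,s)=\Pr[Y_a=s\mid Y_{S\setminus a}=y_{S\setminus a}]\;D_a(y^{a\to s}).
\]
This vector satisfies $\E\|\zeta_{Y_S}\|_2^2\le\cE_S$.

\medskip\noindent\emph{One pair.} Fix $a\ne b$ and condition on $Y_{S\setminus\{a,b\}}$. Write $\E'$ for the conditional expectation. Implied constants below depend only on $\kappa$; note that $|\Omega_a|\le1/\kappa$. Write the conditional law of $(Y_a,Y_b)$ in terms of its marginals as
\[
p(s,t)=p_a(s)p_b(t)(1+\ell(s,t)).
\]
Then $p\ge\kappa^2$ and $\kappa\le1+\ell\le1/\kappa$. Set
\[
\rho_{ab}=\max|\ell|,\qquad d^2=\E'[D_a^2+D_b^2],\qquad e^2=\E'R^2 .
\]
Pointwise, $D_a$ and $D_b$ are $O(d)$, and $R=O(e)$. Changing $s$ or $t$ therefore changes $g_S$ by $O(d)$. So $F=F(s)$ and $G=G(t)$ are also $O(d)$.

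Take any $y$ consistent with the conditioning, and write $(y_a,y_b)=(s_0,t_0)$. Let $M^{ab}$ be the $(a,b)$ block of $M_{S,y}$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
M^{ab}(s,t)=\ell(s,t)-\ell(s,t_0)-\ell(s_0,t)+\ell(s_0,t_0)+O(\rho_{ab}^2).
\end{equation}
In particular $M^{ab}=O(\rho_{ab})$. Conversely,
\begin{equation}\label{eq:rho}
\rho_{ab}=O\big(\max|M^{ab}|\big).
\end{equation}
Indeed, $p(s,t)=p(s,t_0)p(s_0,t)(1+M^{ab}(s,t))/p(s_0,t_0)$, so each $2\times2$ minor of $p$ is $O(\max|M^{ab}|)$. The difference $p(s,t)-p_a(s)p_b(t)$ is a sum of such minors.

Both $p_aF$ and $p_bG$ sum to zero. Hence \eqref{eq:taylor} gives
\[
\E'[FG]=(p_aF)^{T}\ell\,(p_bG)=(p_aF)^TM^{ab}(p_bG)+O(\rho_{ab}^2d^2).
\]
Moreover,
\[
\zeta_y(a,s)=p_a(s)\big(1+\ell(s,t_0)\big)\big(F(s)+R(s,t_0)\big)=p_a(s)F(s)+O(\rho_{ab}d+e),
\]
and similarly for $\zeta_y(b,t)$. All these vectors are $O(d)$, so
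\[
\E'[FG]=\zeta_y(a,\cdot)^TM^{ab}\zeta_y(b,\cdot)+O(\rho_{ab}^2d^2+\rho_{ab}de).
\]
Completing the square in $e$, we obtain for every such $y$
\begin{equation}\label{eq:pair}
2\E'[FG]-\E'R^2\le2\,\zeta_y(a,\cdot)^TM^{ab}\zeta_y(b,\cdot)+O(\rho_{ab}^2d^2).
\end{equation}

\medskip\noindent\emph{Summing over pairs.} Put $y=Y_S$ in \eqref{eq:pair}, take expectations, and sum. The main terms contribute $2\E[\zeta^TM_{S,Y_S}\zeta]\le2\Lambda\cE_S$. Each row of $M_{S,y}$ has Euclidean norm at most $\Lambda$, so \eqref{eq:rho} gives $\sum_b\rho_{ab}^2=O(\Lambda^2)$ pointwise. Since $\rho_{ab}=\rho_{ba}$ is a function of $Y_{S\setminus\{a,b\}}$,
\[
\sum_{a\ne b}\E[\rho_{ab}^2d^2]=2\sum_a\E\Big[D_a^2\sum_{b\ne a}\rho_{ab}^2\Big]=O(\Lambda^2)\,\cE_S .
\]
Together with \eqref{eq:bochner}, this proves \eqref{eq:step}.
\end{proof}

\subsection{Cutting the factors}

\begin{proposition}\label{prop:easy}
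If $\chi<\infty$, then every model on $n$ vertices has $\trel\le Cn^C$.
\end{proposition}
\begin{proof}
We first decompose each $\psi\in\Gamma$. Let $Q$ be the matrix indexed by twin classes with $Q(s,s')=\mathbf 1[s=s']+\delta$. Let $\psi'$ be the result of applying $Q^{-1}$ in each coordinate to the restriction of $\psi$ to class representatives. For small $\delta>0$, the function $\psi'$ is positive. By \eqref{eq:twins},
\[
\psi=\sum_s\psi^s,\qquad\psi^s(x)=\psi'(s)\prod_iu_{\psi,i}(x_i)\,Q(\bar x_i,s_i),
\]
where $s$ ranges over tuples of twin classes. Each $\psi^s$ is a product of positive functions of one variable. Each ratio $\psi^s/\psi^{s'}$ depends only on twin classes. Choose $\kappa>0$ with $\psi^s\ge\kappa\psi$ for all $\psi$ and $s$.

Given $X$, draw independent variables $Y_a$, $a\in A$, with $\Pr[Y_a=s\mid X]=\psi_a^s(X_{\partial a})/\psi_a(X_{\partial a})$. Then $Y$ satisfies the first hypothesis of Proposition~\ref{prop:poincare}.

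Given $Y_S=y$, the law of $X$ is a model in which the factors of $S$ have been replaced by fields. In that model, every vertex of $\bigcup_{a\in S}\partial a$ has degree at most $\Delta-1$. Write $\langle\cdot\rangle$ for its expectation, and let $\phi_{a,s}=\psi_a^s/\psi_a^{y_a}\in[\kappa,1/\kappa]$. For $a\ne b$,
\[
\frac{\nu_S(y^{a\to s})}{\nu_S(y)}=\langle\phi_{a,s}\rangle,\qquad
\frac{\nu_S(y^{a\to s,\,b\to t})}{\nu_S(y)}=\langle\phi_{a,s}\phi_{b,t}\rangle .
\]
So $M_{S,y}$ is the covariance matrix of the bounded functions $\phi_{a,s}/\langle\phi_{a,s}\rangle$, with its diagonal blocks deleted. Lemma~\ref{lem:local} bounds its operator norm by a constant. Proposition~\ref{prop:poincare} therefore applies to $Y$.

It remains to return to $X$. Given $Y_{A\setminus a}$, the law of $X$ has a single factor. Its density with respect to a product measure is thus bounded above and below by constants. Such a change of measure alters both sides of the Efron--Stein inequality by constant factors, because each side is an infimum of mean squared errors. Hence for any function $f$ of $X$,
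\[
\E\Var(f\mid Y_{A\setminus a})\le C\sum_v\E\Var(f\mid X_{V\setminus v},Y_{A\setminus a})\le C\cD(f).
\]
Likewise $\E\Var(f\mid Y)\le\cD(f)$. Put $g=\E[f\mid Y]$, so that $\Var(g\mid Y_{A\setminus a})\le\Var(f\mid Y_{A\setminus a})$. Then
\[
\Var f=\E\Var(f\mid Y)+\Var g\le\big(1+C|A|^{C+1}\big)\cD(f).
\]
Since $|A|\le\Delta n$, the proposition follows.
\end{proof}

\section{A random blow-up}\label{sec:blowup}

Assume from now on that $\chi>2$. Fix a model $W$ with a set $T$ of ports of type $\tp_0$ witnessing this. By continuity we may take its fields to be rational. Let $w$ be the law of the port spins, which has full support. Let $m^0$ be its mean, and put $\Phi=\Phi_w$. By \eqref{eq:hess}, $\nabla^2\Phi(m^0)$ has a positive eigenvalue. So there are points $m^\pm$ with midpoint $m^0$, and $\delta>0$, such that
\begin{equation}\label{eq:nonconcave}
\tfrac12\big(\Phi(m^+)+\Phi(m^-)\big)\ge\Phi(m^0)+3\delta .
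\end{equation}

Take $N$ left copies and $N$ right copies of $W$. For each $v\in T$, independently, glue the left copies of $v$ to the right copies of $v$ along a uniformly random perfect matching. Call the resulting set of $N$ vertices $U_v$, and let $m_v$ be their average spin. Given $h\in\R^T$, multiply the field at each vertex of $U_v$ by $e^{2h_v\sigma}$. We call this model the \emph{blow-up}. The vertices of $U_v$ have degree at most $2\le\Delta-1$.

Let $Z_N(h)$ be the partition function of the blow-up, divided by the $2N$-th power of the partition function of $W$. Splitting by the value of $m$, write
\[
Z_N(h)=\sum_mZ_N[m]\,e^{2N\langle h,m\rangle}.
\]

\begin{lemma}\label{lem:moments}
Fix a compact set of vectors $h$. With probability $1-o(1)$ as $N\to\infty$, uniformly over this set and over $m$,
\[
\frac{\log Z_N[m]}{2N}\le\Phi(m)+o(1),\qquad\frac{\log Z_N(h)}{2N}\ge\max_{m'}\big[\Phi(m')+\langle h,m'\rangle\big]-o(1).
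\]
\end{lemma}
\begin{proof}
For a finite set $\Omega$ and a positive function $u$ on $\Omega^T$, define
\[
Z(u)=\sum_{x\in\Omega^{T\times[N]}}\ \prod_{i=1}^Nu\big((x_{v,i})_v\big)\,u\big((x_{v,\pi_v(i)})_v\big),\qquad
\|u\|=\max_\eta\sum_{x\in\Omega^T}u(x)\prod_v\eta_v(x_v).
\]
Here the $\pi_v$ are the random matchings, and each $\eta_v\in\R^\Omega$ is a nonnegative Euclidean unit vector. Then $Z_N(h)=Z(w_h)$, where $w_h(\sigma)=w(\sigma)e^{\langle h,\sigma\rangle}$.

Let $\alpha=(\alpha_v)$ list the empirical distributions of the rows of an array $x$. Let $n_\alpha$ be the number of arrays with a given $\alpha$, and let $u_\alpha$ be the sum of $\prod_iu((x_{v,i})_v)$ over them. Permuting the rows at random gives a uniform array with the same $\alpha$. Hence
\[
\E Z(u)=\sum_\alpha u_\alpha^2/n_\alpha,\qquad n_\alpha\ge N^{-O(1)}e^{N\sum_vH(\alpha_v)},
\]
where $H(\alpha_v)$ is the Shannon entropy. For $u=w$, the Chernoff bound gives $u_\alpha\le\exp(-N\min_\nu\KL(\nu\|w))$, with the minimum as in \eqref{eq:Phi}. So $\E Z_N[m]\le N^{O(1)}e^{2N\Phi(m)}$. Markov's inequality and a union bound prove the first claim.

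For general $u$, the choice $\eta_v=\sqrt{\alpha_v}$ shows that $u_\alpha e^{-N\sum_vH(\alpha_v)/2}\le\|u\|^N$. In the other direction, take an optimal $\eta$ and put $\eta^\alpha=\prod_{v,s}\eta_v(s)^{N\alpha_v(s)}$. Then $\|u\|^N=\sum_\alpha u_\alpha\eta^\alpha$ and $\sum_\alpha n_\alpha(\eta^\alpha)^2=1$. With Cauchy--Schwarz, these facts give
\[
\|u\|^{2N}\le\E Z(u)\le N^{O(1)}\|u\|^{2N}.
\]
Next, $Z(u)^2=Z(u\otimes u)$, over the alphabet $\Omega^2$. Since $u$ is nonnegative,
\[
\sum_{x,x'}u(x)u(x')\prod_v\eta_v(x_v,x'_v)\le\|u\|\sum_xu(x)\prod_v\|\eta_v(x_v,\cdot)\|_2\le\|u\|^2 .
\]
Thus $\|u\otimes u\|\le\|u\|^2$, and $\E Z(u)^2\le N^{O(1)}(\E Z(u))^2$. By the Paley--Zygmund inequality, $Z(u)\ge\|u\|^{2N}/2$ with probability at least $N^{-O(1)}$.

A transposition changes $\log Z(u)$ by $O(1)$. So Lemma~\ref{lem:maurey} improves the last statement to $\log Z(u)\ge2N\log\|u\|-o(N)$ with probability $1-o(1)$. For any law $\nu$ with mean $m'$, the Gibbs variational inequality with $\eta_v=\sqrt{\nu_v}$ gives
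\[
\log\|w_h\|\ge-\KL(\nu\|w)+\langle h,m'\rangle-\tfrac12\textstyle\sum_vH(\nu_v).
\]
This proves the second claim for fixed $h$. Both sides are $1$-Lipschitz in $\|h\|_1$, so a finite net gives uniformity.
\end{proof}

\begin{lemma}\label{lem:variance}
There are constants $C,s_0>0$ such that, with probability $1-o(1)$, the blow-up has $\Var(m_v)\ge s_0^2$ for some $v\in T$ and some $h$ with $\|h\|_1\le C$.
\end{lemma}
\begin{proof}
Let $h$ minimize $\Psi(h)=\frac1{2N}\log Z_N(h)-\langle h,m^0\rangle$. We have $\Psi(0)\le0$. The configuration in which all spins of $U_v$ have the sign of $h_v$ shows that
\[
\Psi(h)\ge\log\min w+\sum_v|h_v|(1-|m_v^0|).
\]
So the minimizer exists and satisfies $\|h\|_1\le C$. At the minimizer, the Boltzmann mean of $m$ is $m^0$.

By Lemma~\ref{lem:moments} and \eqref{eq:nonconcave}, $\Psi(h)\ge\Phi(m^0)+3\delta-o(1)$. Choose a constant $\delta'>0$ such that $\|m-m^0\|_\infty\le\delta'$ implies $\Phi(m)+C\delta'\le\Phi(m^0)+\delta$. By the first claim of Lemma~\ref{lem:moments}, these values of $m$ have total Boltzmann probability $e^{-\Omega(N)}$. Therefore $\sum_v\Var(m_v)\ge\delta'^2/2$.
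\end{proof}

We know nothing else about the law of $m_v$. The next lemma shows that this is enough to produce an Ising spin. We set $\sgn0=1$.

\begin{lemma}\label{lem:sharpen}
Let $\xi\in[-1,1]$ have variance at least $s_0^2$, and let $K,L\ge1$. There are $\gamma\in[0,K]$, $b=O(K)$, $\xi_0\in[-2,2]$ and $s\in[s_0,2]$ with the following property. After tilting the law of $\xi$ by $e^{\gamma\xi^2+b\xi}$, the variable $\tau=(\xi-\xi_0)/s$ satisfies
\[
\E\big[e^{t\tau}\,\mathbf 1[\sgn\tau=\pm1]\big]=\tfrac12e^{\pm t}+O(K^{-1/2})\qquad\text{for }|t|\le L.
\]
The implied constants depend only on $s_0$ and $L$.
\end{lemma}
\begin{proof}
Put $\zeta=\xi-\E\xi$ and $f(\gamma)=\min_b\log\E e^{\gamma\zeta^2+b\zeta}$. The minimizer $b(\gamma)$ is unique and smooth, with $b(0)=0$. Under the corresponding tilt, $\E_\gamma\zeta=0$. Let $\beta_\gamma=\E_\gamma\zeta^2\le1$ and $\alpha_\gamma=\E_\gamma\zeta^3/\beta_\gamma\in[-2,2]$. Differentiation gives
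\[
b'(\gamma)=-\alpha_\gamma,\qquad f'(\gamma)=\beta_\gamma,\qquad f''(\gamma)=\E_\gamma(\zeta^2-\alpha_\gamma\zeta-\beta_\gamma)^2 .
\]
Thus $|b(\gamma)|\le2\gamma$, and $f'$ is nondecreasing with values in $[s_0^2,1]$. So some $\gamma\in[0,K]$ has $f''(\gamma)\le1/K$.

Fix this $\gamma$. Put $s=(\beta_\gamma+\alpha_\gamma^2/4)^{1/2}$ and $\tau=(\zeta-\alpha_\gamma/2)/s$. Then $|\tau|\le3/s_0$ and
\[
\E_\gamma|\tau-\sgn\tau|\le\E_\gamma|\tau^2-1|\le s_0^{-2}K^{-1/2}.
\]
Also $(\E_\gamma\tau)^2\le1/(1+s_0^2)$, so $\E_\gamma\tau=\tanh t_0$ with $t_0=O(1)$. For bounded $t$ it follows that
\[
\E_\gamma\big[e^{t\tau}\,\mathbf 1[\sgn\tau=\pm1]\big]=\frac{e^{\pm(t+t_0)}}{2\cosh t_0}+O(K^{-1/2}).
\]
A further tilt by $e^{-t_0\tau}$ finishes the proof.
\end{proof}

\section{Simulating mean-field interactions}

A \emph{$J$-link} is a model of bounded size with two ports of type $\tp_0$ whose joint law is proportional to $e^{J\sigma\sigma'}$. Gluing these ports to two binary vertices of type $\tp_0$ raises each of their degrees by at most one. It multiplies the weight of a configuration by $e^{J\sigma\sigma'}$ and by a known constant, which we always divide out.

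\begin{lemma}\label{lem:links}
There is $J_0>0$ such that a $J$-link exists for every $J\in(0,J_0]$. If $\Gamma$ is not log-supermodular, then a $J$-link also exists for every $J\in[-J_0,0)$.
\end{lemma}
\begin{proof}
By changing the fields at two ports, we can make their joint law proportional to $e^{J\sigma\sigma'}$, where $J$ has the sign of their covariance. Gluing two such models in series multiplies their values of $\tanh J$.

Two of the ports of $W$ are correlated, which gives a $J_1$-link with $J_1\ne0$. Glue two copies in series, and put a field $e^{b\sigma}$ on the middle vertex. After adjusting the end fields, this is a $J$-link with
\[
e^{4J}=1+\frac{\sinh^2(2J_1)}{\cosh^2b}.
\]
Varying $b$ proves the first claim.

For the second claim, one negative link suffices, since we can put it in series with the positive ones. For types $\tp,\tq$, write $\tp\sim\tq$ if some model has two distinct, positively correlated ports of these types. This relation is symmetric, transitive, and preserved by reversing both types. Suppose there is no negative link. Then $\tp_0$ is not related to its reverse, and so
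\begin{equation}\label{eq:notboth}
(c,c')\sim\tp_0\quad\text{and}\quad(c',c)\sim\tp_0\quad\text{never both hold.}
\end{equation}
We show that $\Gamma$ is log-supermodular.

If a probe $\theta$ has type $\tq$ and $\theta(c)>\theta(c')$, then $(c,c')\sim\tq$. The model witnessing this is a single factor with its other vertices pinned. The colors of $\tp_0$ are not twins, since two ports of $W$ are correlated. The list of probes is closed under negation, which reverses the type. Hence some nonconstant probe $\theta_0$ has type related to $\tp_0$.

Call a probe \emph{positive} if its type is related to $\tp_0$. Any two nonconstant functions on $[q]$ both separate some common pair of colors. Applying this to $\theta_0$ and a nonconstant probe $\theta$ shows that $\theta$ or $-\theta$ is positive. By \eqref{eq:notboth}, two positive probes never order a pair of colors in strictly opposite ways.

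Order the colors by the sum of the positive probes, breaking ties arbitrarily. If $c\succ c'$ are not twins, then some positive probe has $\theta(c)>\theta(c')$, and so $(c,c')\sim\tp_0$. Now suppose that $c\succ c'$ and $y\succ y'$, and that for some two positions
\[
\psi(c,y,z)\psi(c',y',z)<\psi(c,y',z)\psi(c',y,z).
\]
Neither pair consists of twins. So $(c,c')\sim\tp_0$ and $(c',c)\sim(y,y')\sim\tp_0$, contradicting \eqref{eq:notboth}. Thus $\log\psi$ has increasing differences in every two positions. On a product of chains, this is equivalent to supermodularity.
\end{proof}

\begin{lemma}\label{lem:meanfield}
Suppose a model has disjoint sets $U_1,\dots,U_n$, each consisting of $N$ binary vertices of type $\tp_0$ and degree at most $2$. Let $\xi_i$ be the average spin of $U_i$, and let
\[
\cH=\sum_{e=ij}K_e\,\xi_i\xi_j ,
\]
summed over a graph on $[n]$ with loops allowed and maximum degree at most $5$. Assume that $|K_e|\le K$, where $1\le K\le cN$. If $\Gamma$ is log-supermodular, assume also that $K_e\ge0$. Put $\eta=CnK^2/N$.

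One can add $O(nN)$ random links, at most one at each vertex, so that the following holds. Fix a set $E$ of configurations of the original model with positive weight. Let $Z'(E)$ be its weight after the links are added. Let $Z_\cH(E)$ be its weight when the original weights are multiplied by $e^\cH$. Then
\[
\Pr\big[\,|\log Z'(E)-\log Z_\cH(E)|>x\,\big]\le2e^{-x^2/(8\eta)}\qquad\text{for }x\ge4\eta .
\]
\end{lemma}
\begin{proof}
Order each $U_i$ uniformly at random, and cut five disjoint lists of length $N'=\lfloor N/5\rfloor$ from the ordering. Assign a different list to each edge end at $i$. For each edge $e$ with $K_e\ne0$, join corresponding members of its two lists by $(K_e/N')$-links.

Let $\cH'$ be the energy that these links add, and fix a configuration. The mean of $\cH'$ equals $\cH$, apart from an error $O(K/N)$ for each loop. A transposition changes $\cH'$ by $O(K/N)$. By Lemma~\ref{lem:maurey},
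\[
\E e^{t(\cH'-\cH)}\le e^{2t^2\eta}\qquad\text{for }|t|\ge1.
\]
The ratio $Z'(E)/Z_\cH(E)$ is an average of $e^{\cH'-\cH}$ under a probability measure that does not depend on the links. By Jensen's inequality, its $t$-th moment is also at most $e^{2t^2\eta}$ for $|t|\ge1$. Now apply Markov's inequality with $t=\pm x/(4\eta)$.
\end{proof}

\section{Hardness and slow mixing: proofs of Theorems~\ref{thm:structure} and~\ref{thm:main}}

Fix $\beta\in\R$, with $\beta>0$ if $\Gamma$ is log-supermodular. For a graph $G$ on $[n]$ of maximum degree at most $3$, and fields $|b_i|\le1$, let
\[
I(z)=\exp\Big(\beta\sum_{ij\in E(G)}z_iz_j+\sum_ib_iz_i\Big),\qquad z\in\{\pm1\}^n .
\]
We simulate this Ising model, still assuming that $\chi>2$. Constants may now depend on $\beta$. For small $\eps>0$, set
\[
L=9|\beta|/s_0+1,\qquad K=C\eps^{-2},\qquad N=\lceil\eps^{-12}\rceil .
\]

A \emph{cell} is a blow-up together with parameters $v\in T$, $\|h\|_1\le C$, $\gamma\in[0,K]$, $\xi_0\in[-2,2]$ and $s\in[s_0,2]$. Its \emph{ideal weights} are those of the blow-up multiplied by $e^{\gamma m_v^2}$, and $Z_{\rm cell}$ denotes their sum. Put $\tau=(m_v-\xi_0)/s$, so that $|\tau|\le3/s_0$.

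Apply Lemma~\ref{lem:variance} and then Lemma~\ref{lem:sharpen}, absorbing the linear tilt into $h_v$. With probability $1-o(1)$ as $\eps\to0$, the blow-up has parameters for which the ideal law satisfies
\begin{equation}\label{eq:good}
\Big|\log\E\big[e^{t\tau}\,\mathbf 1[\sgn\tau=z]\big]-\log\big(\tfrac12e^{tz}\big)\Big|\le\eps\qquad(|t|\le L,\ z=\pm1).
\end{equation}

Take $n$ copies of such a cell, and multiply their ideal weights by
\[
\exp\Big(\beta\sum_{ij\in E(G)}\tau_i\tau_j+\sum_ib_i\tau_i\Big).
\]
The coefficient of each $\tau_i$ in the exponent is at most $L$ in absolute value. So we can integrate out the cells one at a time using \eqref{eq:good}. The total weight of the sign pattern $z=(\sgn\tau_i)_i$ is then within a factor $e^{\eps n}$ of $(Z_{\rm cell}/2)^nI(z)$.

Up to fields and a known constant factor, we have added to the blow-ups only terms allowed by Lemma~\ref{lem:meanfield}. These are a loop of strength $\gamma$ at each cell and an edge of strength $\beta/s^2$ for each edge of $G$. We replace them by links, with $\eta=O(n\eps^8)$. This gives a $(\Gamma,\Delta)$-model on $O(nN)$ vertices. After dividing out the known constants, each fixed nonempty set $E$ of sign patterns satisfies
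\begin{equation}\label{eq:simulate}
\Big|\log Z'(E)-n\log\frac{Z_{\rm cell}}2-\log\sum_{z\in E}I(z)\Big|\le2\eps n,
\end{equation}
except with probability $2e^{-cn\sqrt N}$.

In the reductions below, all fields are rounded to rationals with polynomially many bits. This has negligible effect, since multiplying a field's entries by factors in $[e^{-x},e^x]$ changes $\log Z$ by at most $x$.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
If $\chi\le2$, apply Proposition~\ref{prop:easy}. Suppose that $\chi>2$. Some probe separates the colors of $\tp_0$. Applying Lemma~\ref{lem:probe} to this probe and the set $U_v$ from Lemma~\ref{lem:variance} gives $\chi\ge cN$ for all large $N$. So $\chi=\infty$.

Let $G$ range over cubic expanders, with $n$ even, and let $b_i=0$. Choose $\beta$ so large that the patterns with $\sum_iz_i=0$ have total weight at most $e^{-n}I(1,\dots,1)$. Let $E_+,E_0,E_-$ be the events that $\sum_i\sgn\tau_i$ is positive, zero and negative. Take $\eps$ to be a small constant. By \eqref{eq:simulate}, there is a model on $O(n)$ vertices with
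\[
P[E_0]\le e^{-n/2}\min(P[E_+],P[E_-]).
\]
One update changes at most one $\tau_i$, so the dynamics can leave $E_\pm$ only by entering $E_0$. The indicator $f$ of the less likely of $E_\pm$ has $\Var f\ge\frac12\min P[E_\pm]$, and its one-step Dirichlet form is at most $P[E_0]$. Hence $\trel\ge e^{n/2}/2$. Padding with isolated vertices gives every large size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The configuration maximizing every field has probability $e^{-O(n)}$. By Proposition~\ref{prop:easy}, the dynamics started there comes within total variation distance $\delta$ of $P$ in $\mathrm{poly}(n)\log(2/\delta)$ steps. The class of models is closed under pinning. The standard reduction from counting to sampling \cite{JVV} therefore gives an FPRAS.

\medskip\noindent\emph{Part 3.} For some $\eps_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph within $\eps_0n$ \cite{AK}. If $b_i=0$ and $\beta<0$, then
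\[
0\le\log\sum_zI(z)-|\beta|\big(2\,\mathrm{maxcut}(G)-|E(G)|\big)\le n\log2 .
\]
Take $\beta=-2/\eps_0$, and let $\eps$ be a small constant. The cell then has constant size, and can be built into the reduction. The simulating model has $O(n)$ vertices. By \eqref{eq:simulate}, an estimate of its free energy within $n$ determines the maximum cut within $\eps_0n$ with high probability. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

\medskip\noindent\emph{Part 2.} Cai et al.\ \cite{Cai} prove \#BIS-hardness for the antiferromagnetic Ising model with a nonzero uniform field on bipartite graphs of maximum degree $3$, whenever the parameters lie in the non-uniqueness region of the $3$-regular tree. Take a low temperature and a small field, and flip the spins on one side. This shows that approximating $\sum_zI(z)$ is \#BIS-hard for a fixed $\beta>0$ and fields $|b_i|\le1$.

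To achieve relative error $\delta$, we take $\eps=\delta/(Cn)$. The cell now has polynomial size, and we must find it. Sample a blow-up. Search over all $v\in T$ and over a grid of mesh $N^{-2}$ for $(h,\gamma,\xi_0,s)$. There are polynomially many candidates, because $|T|$ is constant.

For each candidate, and each $t$ in a grid of mesh $1/N$ in $[-L,L]$, we estimate $\log\E e^{t\tau}$ within $\eps$. This quantity is a difference of two ideal free energies. Each can be estimated by applying Lemma~\ref{lem:meanfield} to one set with one loop, and then calling the oracle for $Z$. The lemma fails with probability $e^{-\Omega(\sqrt N)}$. Taking medians makes the failure probability of the oracle equally small.

Accept a candidate if all its estimates are within $3\eps$ of $\log\cosh t$. Rounding the parameters to the grid changes $\log\E e^{t\tau}$ by $O(1/N)$. So \eqref{eq:good} shows that, with high probability, some candidate is accepted. An accepted candidate satisfies
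\[
|\log\E e^{t\tau}-\log\cosh t|\le5\eps\qquad\text{for all }|t|\le L.
\]
Replacing its $n$ copies by uniform signs one at a time proves \eqref{eq:simulate} for $E=\{\pm1\}^n$, with $6\eps n$ on the right. Finally, estimate $\log Z_{\rm cell}$ within $\eps$ as above, and call the oracle on the assembled model. This determines $\log\sum_zI(z)$ within $O(\eps n)\le\delta/2$, as required.
\end{proof}

\appendix
\section{The threshold for pairwise interactions}\label{app:pair}

We verify Example~\ref{ex:pair}. For nonnegative vectors with a common support, let $d_H(p,p')$ be the oscillation of $\log(p/p')$ on that support. Birkhoff's theorem \cite{Birkhoff} gives $d_H(\psi p,\psi p')\le\omega\,d_H(p,p')$ for each $\psi\in\Gamma$ and for its transpose.

Assume that $(\Delta-1)\omega\le1$. Consider two choices of fields that differ only at vertices of degree at most one, and by at most $\eps$ in $d_H$ at each. Let $v$ be a vertex of degree $d\le\Delta-1$ at which the fields agree. We claim that its two marginals are within $d\omega\eps\le\eps$ in $d_H$.

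We argue by induction on the number of vertices. Let the edges at $v$ lead to $u_1,\dots,u_d$ and have matrices $\psi_1,\dots,\psi_d$. Telescoping as in \cite{Weitz} gives
\[
\frac{P[X_v=c]}{P[X_v=c']}=\frac{\lambda_v(c)}{\lambda_v(c')}\prod_{i=1}^d\frac{(\psi_ip_i)(c)}{(\psi_ip_i)(c')}.
\]
Here $p_i$ is the marginal of $u_i$ after deleting $v$, with an extra field $\psi_j(c,\cdot)$ at $u_j$ for $j<i$ and $\psi_j(c',\cdot)$ for $j>i$. If the two fields differ at $u_i$, then $u_i$ is now isolated. Otherwise the induction hypothesis applies to it. In both cases the two versions of $p_i$ are within $\eps$, and Birkhoff's theorem proves the claim.

Now let $v$ be a port, and perturb the fields at the other ports infinitesimally, with suitable signs. The claim gives $\sum_{u\ne v}|\Cov(\sigma_u,\sigma_v)|\le\omega\Var(\sigma_v)$. Therefore $\chi\le1+\omega\le2$.

Assume instead that $(\Delta-1)\omega>1$. On a bipartite graph, restrict the two sides to the pairs of colors attaining $\omega$. With suitable fields, this realizes the zero-field antiferromagnetic Ising model with $\tanh|\beta|=\omega$, which is in the non-uniqueness region. For every $j$, Sly and Sun \cite{SlySun} construct a bipartite graph of maximum degree $\Delta$ with two nearly equiprobable phases and $j$ vertices of degree $\Delta-1$ on one side. Given the phase, the spins of these vertices are arbitrarily close to independent, with two distinct means that do not depend on $j$. Their sum thus has variance $\Omega(j^2)$, and Lemma~\ref{lem:probe} gives $\chi=\infty$.

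\end{document}
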